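# Optimal Community Detection against Oblivious Backgrounds of Bounded Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sparse two-community block model, with average degree $d$ and bias $\lambda$, after an adversary superimposes a background graph $H$. The adversary does not see the sample, but $H$ may contain most of the observed edges and have any global structure. We assume that $H$ has no more copies of any fixed tree than an Erdős–Rényi graph of average degree $D$. Every graph of maximum degree $D$ qualifies.

For $(d\lambda)^2>d+D$ we give a polynomial-time algorithm that outputs a constant-length list of labelings. We show that one of them is within $\varepsilon$ of the Bayes-optimal accuracy under Erdős–Rényi noise in two cases:

- at every constant degree, if the neighborhoods of $H$ are Poisson;
- for every admissible $H$, if $d+D$ is large in terms of $\varepsilon$ and the signal-to-noise ratio.

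In both cases this accuracy is minimax optimal, and a list is unavoidable in general. The algorithm also tolerates a small constant fraction of fully adaptive edge edits. The main ingredient is a description of the outlier space of the Bethe Hessian, whose dimension may be unbounded. We obtain it from a Gaussian first-moment argument.

## 1 Introduction

In the block model $\mathrm{SBM}(n,d,\lambda)$, every vertex $u\in[n]$ receives a uniform label $\sigma_u\in\{\pm1\}$. The graph $G$ then contains each pair $uv$ independently with probability $\frac dn(1+\lambda\sigma_u\sigma_v)$. We fix constants $d>0$ and $\lambda\in(-1,1)$ and write $\theta=d\lambda$. An estimate $\hat\sigma$ is scored by its overlap $\frac1n|\langle\hat\sigma,\sigma\rangle|$. The best asymptotic overlap, $\mathrm{OPT}_{d,\lambda}$, is positive exactly above the Kesten–Stigum threshold $\theta^2>d$ [MNS15, Mas14, MNS18]. It can be attained efficiently [MNS16, YP22].

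Hopkins, Hua, Mohanty, Rajaraman and Steurer [HHMRS26] showed that overlap $\mathrm{OPT}_{d,\lambda}-\varepsilon$ survives $\eta n$ adversarial edge edits, for a small constant $\eta$. Their adversary must be given a small budget. One who knows $\sigma$ can turn $G$ into an Erdős–Rényi graph with about $|\theta|n/2$ edits.

**Large but oblivious corruption.** In a real network, the edges unrelated to the partition of interest may well be the majority. They reflect geography, or other partitions, and look nothing like independent noise. What limits their harm is that they were not chosen with $\sigma$ in mind. We ask what accuracy is possible under this limitation.

**Definition 1.1.** A sequence $H=H_n$ of graphs on $[n]$ is *$D$-sparse* if every fixed tree with $k$ edges has at most $(D^k+o(1))n$ injective homomorphisms into $H$. It is *locally Poisson* if the ball of any fixed radius around a uniform vertex converges in law to that of the Galton–Watson tree with $\mathrm{Poi}(D)$ offspring.

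Graphs of maximum degree at most $D$ are $D$-sparse. So, in probability, is any random graph with independent edges and expected degrees at most $D$, since each tree count has mean at most $D^kn$ and variance $O(n)$. Such a graph is locally Poisson if all expected degrees equal $D$ and the largest edge probability tends to zero. This allows sparse samples of arbitrary regular graphs of growing degree, with any geometry and any number of communities.

The model is as follows. The background $H$ is fixed first, then $(\sigma,G)$ is drawn, and we put
$$\Gamma=G\cup H,\qquad \rho=d+D,\qquad s=\theta^2/\rho .$$
A second adversary, who sees $(\sigma,G,H)$, then edits at most $\eta n$ edges of $\Gamma$. The algorithm sees only the resulting graph. Our results extend by conditioning to a random $H$ that is independent of $(\sigma,G)$.

A *list algorithm* is a randomized polynomial-time algorithm that outputs a list of labelings, of length bounded independently of $n$ and $H$.

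**Theorem 1.2 (Main theorem).** Let $s>1$ and $\varepsilon>0$. There are $\eta>0$ and a list algorithm, depending only on $d,\lambda,D,\varepsilon$, with the following guarantee. Let $H$ be $D$-sparse, and suppose that

- (a) $H$ is locally Poisson, or
- (b) $\rho\ge\rho_0$, where $\rho_0$ depends only on $s$ and $\varepsilon$.

Then for every adversary and all large $n$, with probability at least $1-\varepsilon$ the list contains a labeling with overlap at least $\mathrm{OPT}_{\rho,\theta/\rho}-\varepsilon$.

When neither (a) nor (b) holds, we prove a weaker bound that is still positive for every $s>1$.

**Theorem 1.3.** For $s>1$ and every $D$-sparse $H$, the conclusion of Theorem 1.2 holds with overlap at least $1-s^{-1/2}-\varepsilon$.

The accuracy in Theorem 1.2 is the best possible.

**Proposition 1.4.** Let $H$ be Erdős–Rényi with average degree $D$, and let $\eta=0$. For any procedure that outputs a list of bounded length, efficient or not, the probability that the list contains a labeling with overlap above $\mathrm{OPT}_{\rho,\theta/\rho}+\varepsilon$ tends to zero.

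Thus, in both cases of Theorem 1.2, *independent noise is the least favorable background*. For example, with $d=100$, $\lambda=0.9$ and $D=1900$, case (a) applies although 95% of the edges belong to $H$. The optimality is minimax: a particular $H$ may be easier than independent noise.

**Why a list?** Let $H$ be a second block model with the same parameters and independent labels $\sigma'$. The overlaps of any labeling with $\sigma$ and with $\sigma'$ sum to at most $1+o(1)$. By symmetry, a single output has expected overlap at most $\frac12+o(1)$, whereas $\mathrm{OPT}_{2d,\lambda/2}\to1$ as $d\to\infty$. On the other hand, by Hoeffding's inequality, the labels of a constant number of random vertices suffice to pick a nearly best member of the list.

> **Algorithm 1.**
> 1. *Remove short cycles.* Delete every edge that lies on a cycle of length at most $\ell_0$.
> 2. *Split.* Hold out each remaining edge with probability $\gamma$. From the other edges, compute a soft projector $Q$ onto the negative eigenspace of the Bethe Hessian.
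> 3. *Filter.* Downweight held-out edges until their adjacency matrix, multiplied by $Q$ on both sides, is close to a matrix of bounded rank.
> 4. *Enumerate.* List a net of vectors in the range of that matrix. One of them is close to $Q\sigma$.
> 5. *Pass messages.* From each vector, initialize a message-passing algorithm and output the resulting signs.

### 1.1 Related work

**Adaptive corruptions.** Robust weak recovery down to the threshold is due to [DdNS21]; see [MRW24] for an approach through the Bethe Hessian of [SKZ14]. Liu and Moitra [LM22] obtain the optimal error exponent at large signal-to-noise ratio. Unbounded monotone changes shift the threshold [MPW16].

The closest work is [HHMRS26], which treats $D=0$ with a single output and in nearly linear time. We take from it the plan of recovering a global vector that is a local function of the labels and feeding it to belief propagation (BP). Our test vector in Section 6.2 is an odd version of their vector $b$.

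**Structured backgrounds.** Péché and Perchet [PP20] add a random geometric graph to a block model of growing degree, and leave the sparse regime open. Abbe, Boix-Adserà, Ralli and Sandon [ABRS20] study a sparse geometric hybrid numerically. Stephan and Massoulié [SM22] analyze nonbacktracking spectra when the expected adjacency matrix has low rank. David and Feige [DF16] plant colorings in adversarial expanders. We make no rank or expansion assumption.

**Techniques.** Step 3 combines weak regularity [FK99, AN06] with the filtering method of robust statistics [DKK+16]. The observation that a high-dimensional embedding cannot keep random edges short drives the semirandom algorithms of [MMV12]. Section 6.3 is in the spirit of the Gaussian entropy argument of Backhausz and Szegedy [BS19] for random regular graphs. List guarantees in robust estimation go back at least to [CSV17].

## 2 Technical overview

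**The obstacle.** Let $\lambda>0$, and let $H$ be a disjoint union of $n/k$ Erdős–Rényi graphs of average degree $\theta$, each on $k$ vertices, with $k\to\infty$. The expected adjacency matrix of $\Gamma$ then has about $n/k$ eigenvalues near $\theta$, and only one of them comes from $\sigma$. There is no isolated eigenvector to recover.

**A subspace of dimension $o(n)$.** Local structure alone gives two facts. The Bethe Hessian of a tree is positive definite, so $Q$ has rank $o(n)$. A finite-depth test vector shows that $\sigma^\top Q\sigma=\Omega(n)$ when $s>1$. The vector $g=Q\sigma$ is approximately a local function of the labels, so it is a good input to BP. The task is to find it.

**Held-out edges.** The unit ball of the range of $Q$ has a net of size $e^{o(n)}$. So, on this subspace, the held-out edges of $G$ act like their expectation, which has rank two.

Suppose the held-out graph does not look like a low-rank matrix there. Then we obtain a kernel that is small on almost all pairs of vertices, yet large on a constant fraction of held-out edges. Those edges must come from $H$, and we downweight them. This can happen only boundedly often.

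**The main difficulty.** The filter is computed from a graph that depends on $\sigma$. It could therefore select edges of $H$ according to their labels, and so bias or even cancel the signal. To exclude this, we show that the range of $Q$ consists of $g$ and of vectors that are local functions of the *unlabeled* graph and of a deterministic $o(n)$-dimensional subspace. This follows from an inequality which says that adding $G$ to $H$ creates no unexpected delocalized negative directions. We prove it by comparing a Gaussian partition function with its expectation.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms. For symmetric $X$, its negative part is $X^-\succeq0$. The map $\mathrm{clip}_B$ projects onto $[-B,B]^n$, and $\mathcal C=[-1,1]^n$.

For random quantities, $o(\cdot)$ means convergence in probability, and "whp" means with probability $1-o(1)$. Constants never depend on $H$. Note that $s>1$ implies $\rho>1$.

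### 3.1 Reconstruction on trees

In the broadcast tree with parameters $(\rho,a)$, each node has $\mathrm{Poi}(\rho)$ children, and each child's label has correlation $a$ with its parent's. Observe the depth-$\ell$ labels as signs $\tau_v$, through independent symmetric channels of correlation $\mu\in(0,1]$. The posterior mean $M^{(\mu)}_\ell$ of the root is computed by BP. Leaves send $\mu\tau_v$, and a node that receives messages $m_c$ sends $\tanh\sum_c\operatorname{artanh}(am_c)$.

**Fact 3.1** ([MNS16, YP22]; see [HHMRS26, §3.3]).

1. $\mathbb E|M_\ell^{(1)}|$ decreases to $\mathrm{OPT}_{\rho,a}$.
2. $\mathbb E|M_\ell^{(\mu)}|\to\mathrm{OPT}_{\rho,a}$ for every $\mu>0$.
3. In $\mathrm{SBM}(n,\rho,a)$, every estimator has overlap at most $\mathrm{OPT}_{\rho,a}+\varepsilon$ whp.

*Proof of Proposition 1.4.* Given $\sigma$, the edges of $\Gamma$ are independent with probabilities $(\rho+\theta\sigma_u\sigma_v)/n+O(n^{-2})$. The squared Hellinger distance to $\mathrm{SBM}(n,\rho,\theta/\rho)$ is therefore $O(1/n)$. Apply Fact 3.1(3) to each position of the list. ∎

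### 3.2 Reduction to large girth

In the analysis we regard $\Gamma$ as a multigraph, which affects $O(1)$ edges in expectation. Let $B_r(v)$ be its ball of radius $r$ around $v$.

**Lemma 3.2.** A fixed tree with $k$ edges has at most $(\rho^k+o(1))n$ embeddings in $\Gamma$ in expectation. For fixed $r,k$, we have $\mathbb E\sum_v|B_r(v)|^k=O(n)$. The expected number of edges of $G$ on cycles of length at most $r$ is $O(1)$.

*Proof.* Assign $j$ edges of the tree to $G$ and the rest to $H$. The latter form $j+1$ subtrees, which can be placed in at most $(D^{k-j}+o(1))n^{j+1}$ ways. The $j$ remaining edges form a forest, so they are present with probability exactly $(d/n)^j$. Summing over assignments gives the first claim.

Any $k$ vertices of $B_r(v)$ lie in a tree through $v$ with at most $rk$ edges, which gives the second claim. Finally, given $\sigma$, an edge $uv$ is independent of whether $v\in B_r(u)$ in the rest of the graph. So the last count is at most $\frac{2d}n\mathbb E\sum_u|B_r(u)|$. ∎

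**Standing assumption.** From now on, the girth of $H$ tends to infinity, and the graph left after step 1 differs from $\Gamma$ in $o(n)$ edges. We will prove that the algorithm then succeeds whp, with parameters that do not depend on $H$.

To see that this suffices, let $H^\circ$ be $H$ without its edges on cycles of length at most $\ell_0$. Remove the $O(1)$ edges of $G$ that lie on such cycles in $\Gamma$. Step 1 then returns the rest of $G$ together with $H^\circ$.

An edit can change the fate only of edges within distance $\ell_0$ of it. By Lemma 3.2 and Cauchy–Schwarz, $\eta n$ edits change the result in $O_{\ell_0}(\sqrt\eta)\,n$ edges in expectation. Choose $\eta(\ell_0)$ to make this at most $n/\ell_0$.

Suppose one of the theorems failed for every pair $(\ell_0,\eta(\ell_0))$. For each $\ell_0$, take a counterexample with $n$ so large that $H^\circ$ meets the hypotheses up to error $1/\ell_0$, for all trees and radii of size at most $\ell_0$. These counterexamples form a sequence that satisfies the standing assumption and has failure probability above $\varepsilon$, a contradiction.

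### 3.3 The local law

Step 2 splits $G=G_0\cup G_1$ and $H=H_0\cup H_1$, where index $1$ means held out. We condition on the split of $H$. Put $\Gamma_0=G_0\cup H_0$, $d_0=(1-\gamma)d$ and $\theta_0=(1-\gamma)\theta$.

Define a random tree $\mathbb T$ whose nodes have *names* in $[n]$. Its root $o$ has a uniform name and a uniform label. A node named $v$ has two kinds of children:

- one child for each edge of $H$ at $v$ other than the one leading to its parent, each with an independent uniform label;
- $\mathrm{Poi}(d)$ children along $G$-edges, with independent uniform names and with labels of correlation $\lambda$ with its own. Each such edge is held out with probability $\gamma$.

In both $\Gamma$ and $\mathbb T$, a ball is understood to carry its names, labels and edge types, together with i.i.d. vertex marks that supply random coins. A *local sum* is $S=\sum_v\phi(B_r(v))$, where $r$ is fixed and $\phi$ may depend on $n$.

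**Lemma 3.3.** All but $o(n)$ of the balls $B_r(v)$ are trees. If $|\phi|\le C|B_r|^C$, then $S=n\,\mathbb E\phi(\mathbb T)+o(n)$. This holds uniformly over any deterministic family of $e^{o(n)}$ functions $\phi$ with a common radius and a common constant bound.

*Proof.* The first claim follows from Lemma 3.2 and the girth of $H$.

Explore the ball around a uniform vertex breadth first, as in [MNS15]. While the explored set is bounded, new labels and new $G$-neighbors follow the rules of $\mathbb T$ up to total variation $O(1/n)$ per step. Collisions have probability $o(1)$, because uniform names are far apart in $H$ and $H$ has large girth. So the two balls can be coupled to agree whp. The moment bounds of Lemma 3.2 hold in $\mathbb T$ by the same count. They give $\mathbb ES=n\mathbb E\phi(\mathbb T)+o(n)$, and they reduce the concentration claim to bounded $\phi$.

Let $S^\Lambda$ be the sum evaluated after deleting all edges at vertices of degree above $\Lambda$. The two sums differ only at vertices whose ball contains such a vertex. These number $O(n/\Lambda)$ in expectation, whatever $\phi$ is.

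Changing one pair changes $S^\Lambda$ by $O_\Lambda(1)$, and the edge probabilities sum to $O(n)$. By Freedman's inequality [Fre75], $S^\Lambda$ is within $\delta n$ of its mean given labels and marks, except with probability $e^{-\Omega(n)}$. That conditional mean has bounded differences in the labels and marks, since changing one label changes $O(1)$ edges in expectation. McDiarmid's inequality gives the same tail for it. Take a union bound, and then let $\Lambda\to\infty$. ∎

### 3.4 The soft projector

Choose $\gamma$, $t$ and $\omega$ such that
$$t\theta_0>1,\qquad t^2\rho<\omega^2,\qquad \omega<\min\{1,\;s^{-1/2}+\varepsilon/2\}.\tag{1}$$
This is possible with $\gamma$, $t^2\rho$ and $\omega$ depending only on $s$ and $\varepsilon$.

For a graph $F$ with adjacency matrix $A_F$ and degree matrix $\mathrm{Deg}$, the normalized Bethe Hessian is
$$L_F(t)=\frac{I-tA_F+t^2(\mathrm{Deg}-I)}{1-t^2},\qquad x^\top L_F\,x=\|x\|^2+\sum_{uv\in F}\frac{t^2x_u^2+t^2x_v^2-2tx_ux_v}{1-t^2}.$$
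Call a vertex *good* if it and all its neighbors have degree at most $\Delta$ in $\Gamma_0$. Let $M$ be $L_{\Gamma_0}(t)$ with all other rows and columns set to zero. Let $f$ equal $1$ on $(-\infty,-2\kappa_0]$, equal $0$ on $[-\kappa_0,\infty)$, and be linear in between. Set
$$Q=f(M),\qquad g=Q\sigma .$$
The constants $\Delta$ and $\kappa_0$ are chosen in Lemma 4.1.

Call a family of vectors *tame* if for each $\xi>0$ there is $B$ such that all its members are within Euclidean distance $\xi\sqrt n$ of $[-B,B]^n$. The absolute row sums of $M$ are bounded. So for each $\xi$ there is a fixed polynomial $q$, with $q(0)=0$, such that $\|Q-q(M)\|_{\rm op}\le\xi$. Hence $Q\mathcal C$ is tame, with bounds that hold for every graph.

The algorithm may compute $Q$ to operator norm error $1/n$. This changes every estimate below by $o(n)$.

## 4 Message passing from the vector $Q\sigma$

We deduce the main results from the next two statements. They are proved in Sections 6.2 and 5 respectively.

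**Lemma 4.1.** There are $\Delta$ and $\kappa_0$ such that whp $\sigma^\top Q\sigma\ge(1-\omega^2)n$.

**Theorem 4.2.** For every $\xi>0$, steps 2–4 can be implemented in polynomial time so as to output boundedly many vectors, one of which whp satisfies $\|y-g\|_1\le\xi n$.

*Proof of Theorem 1.3.* Since $0\preceq Q\preceq I$, we have $\|\sigma-g\|^2\le\sigma^\top(I-Q)\sigma\le\omega^2n$. Therefore
$$\langle\sigma,\mathrm{clip}_1y\rangle=n-\|\sigma-\mathrm{clip}_1y\|_1\ge(1-\omega-\xi)n .\tag{2}$$
Round each coordinate independently to a sign with mean $(\mathrm{clip}_1y)_v$, and apply (1) and Hoeffding's inequality. ∎

### 4.1 An ideal initialization

Let $c_1=(1-\omega)/2$ and $\mu=\gamma c_1$. For small $\xi$, take $q$ as in Section 3.4 and put $\tilde g=\mathrm{clip}_1(q(M)\sigma)$. This is a local function of $(\Gamma_0,\sigma)$, odd in $\sigma$. As in (2), and by Lemma 3.3, $b=\mathbb E_{\mathbb T}[\sigma_o\tilde g_o]\ge c_1$ for large $n$.

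For a directed edge $v\to u$, let $\tau_{v\to u}$ be a random sign with mean $(c_1/b)\tilde g_v$ if the edge is held out, and mean $0$ otherwise. We generate it by comparing this mean with a uniform mark at $v$.

Consider the signs sent upward from depth $\ell$ in $\mathbb T$. If the edge above $v$ is held out, then $\tilde g_v$ depends only on the subtree of $v$. So each sign is a function of its own subtree and of the edge above it. For a child along a $G$-edge,
$$\mathbb E[\sigma_v\tau_{v\to u}]=\gamma\,(c_1/b)\,b=\mu.\tag{3}$$

**Lemma 4.3.** In either case of Theorem 1.2 there is a message-passing rule, of depth $\ell$ independent of $\xi$, with the following property. Started from the messages $\mu\tau$ on $\mathbb T$, it outputs a sign $\hat\sigma_o$ with $\mathbb E[\sigma_o\hat\sigma_o]\ge\mathrm{OPT}_{\rho,\theta/\rho}-\varepsilon/2$ for large $n$. The rule uses no names, labels or edge types.

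*Proof of Theorem 1.2.* By Lemmas 3.3 and 4.3, running the rule on $\Gamma$ from the ideal signs gives overlap at least $\mathrm{OPT}_{\rho,\theta/\rho}-\varepsilon/2-o(1)$.

The algorithm instead uses $\kappa\,\mathrm{clip}_1y$ in place of $(c_1/b)\tilde g$. It tries every $y$ from Theorem 4.2 and every $\kappa$ in a grid of mesh $\xi$ in $[0,1]$. For the right pair, the two vectors differ by $O(\xi)n$ in $\ell_1$. With shared marks, the initial signs then differ at $O(\xi)n$ vertices whp.

An output can change only within distance $\ell$ of such a vertex or of an edit. By Cauchy–Schwarz and Lemma 3.3, this affects $O_\ell(\sqrt\xi)\,n$ vertices. Choose $\xi$ small. ∎

### 4.2 Proof of Lemma 4.3

Write $a=\theta/\rho$.

**Case (a).** By Chebyshev's inequality, we may assume that the split of $H$ is typical, so that its balls converge to Poisson trees with independently held-out edges. Forget the names and the distinction between $G$ and $H$. Then $\mathbb T$ converges to the broadcast tree with parameters $(\rho,a)$, with each edge held out independently.

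In this limit, condition on the first $\ell$ levels and their labels. The signs $\tau$ are then independent, and by symmetry and the computation (3) each is its label passed through a channel of correlation $\mu$. So BP computes $M_\ell^{(\mu)}$, and Fact 3.1(2) supplies $\ell$.

**Case (b).** Let $N$ be standard normal, and let
$$F(x)=\mathbb E\tanh(x+\sqrt xN)=\mathbb E\tanh^2(x+\sqrt xN).$$
This function is increasing and strictly concave, with $F(0)=0$ and $F'(0)=1$ [DAM17]. Since $s>1$, the iteration $q_{j+1}=F(sq_j)$ converges to the same limit $q_*>0$ from every $q_0\in(0,1]$. We start it at $q_0=\mu^2$. Put $\alpha(q)=\mathbb E\operatorname{sign}(sq+\sqrt{sq}\,N)$.

In round $j+1$, a node that receives $k$ messages $m_c$ computes
$$x=a\sum_cm_c+|a|\sqrt{q_j(\rho-k)_+}\;N'$$
with a fresh standard normal $N'$, and sends $\tanh x$. The root outputs $\operatorname{sign}x$ in round $\ell$. The added noise compensates for vertices of low background degree.

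We analyze this rule for fixed $\ell$, letting first $n\to\infty$ and then $\rho\to\infty$. Declare no name $0$-*bad*. Declare $v$ to be $(j+1)$-bad if $\deg_Hv>D+\rho^{3/4}$, or if more than $\rho^{3/4}$ of its $H$-neighbors are $j$-bad.

Counting stars with $\lfloor\rho^{3/4}/2\rfloor$ leaves shows that the first condition holds for at most a fraction $e^{-c\sqrt\rho}$ of the names. Also $\sum_v\deg_H^2v\le(D^2+D+o(1))n$. By Cauchy–Schwarz, the fraction $\beta_j$ of $j$-bad names satisfies $\beta_{j+1}\le e^{-c\sqrt\rho}+2\rho^{1/4}\sqrt{\beta_j}$. So $\beta_j\le e^{-c_j\sqrt\rho}$ for large $\rho$.

We claim that a message $m$ of round $j$ has the following properties, with errors uniform in $d,\lambda,H$:

- $\mathbb Em^2=q_j+o(1)$ if its sender's name is not $j$-bad;
- $\mathbb Em^2=q_j+o(1)$ and $\mathbb E\sigma_vm=q_j+o(1)$ if its sender $v$ is a child along a $G$-edge.

For $j=0$ this follows from (3). For the inductive step, take a node with label $+1$ and a name $v$ that is not $(j+1)$-bad. Its value $x$ has three parts.

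- The $H$-children contribute independent symmetric terms, of total variance $a^2q_j\deg_Hv+o(1)$.
- The $G$-children contribute a compound Poisson sum, with mean $a\theta q_j+o(1)=sq_j+o(1)$ and variance $a^2dq_j+o(1)$.
- Since $k=d+\deg_Hv+o(\rho)$ in probability, the added noise is within $o(1)$ in probability of an independent normal of variance $a^2q_j(D-\deg_Hv)_+$.

The variances sum to $sq_j+o(1)$, and each summand $am_c$ is at most $\sqrt{s/\rho}$ in absolute value. By the central limit theorem, $x$ converges in law to $\mathcal N(sq_j,sq_j)$. This proves the first property, and averaging over names proves the second. In particular, $\mathbb E[\sigma_o\hat\sigma_o]\to\alpha(q_{\ell-1})$.

Now apply the same induction to exact BP on the broadcast tree with noiseless leaves. There $\sum_c\operatorname{artanh}(am_c)=a\sum_cm_c+o(1)$. We get $\mathbb E|M^{(1)}_\ell|\to\alpha(q'_{\ell-1})$, where $q'$ is the iteration started at $1$. By Fact 3.1(1), $\mathrm{OPT}_{\rho,a}\le\alpha(q'_{\ell-1})+o(1)$.

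Choose $\ell$ so that $|\alpha(q_{\ell-1})-\alpha(q'_{\ell-1})|\le\varepsilon/4$, and then choose $\rho_0$. Both depend only on $s$ and $\varepsilon$. ∎

## 5 Recovering $Q\sigma$ by filtering

Let $A$ be the adjacency matrix of the held-out graph after deleting all edges at vertices of held-out degree above $\Delta_1$.

**Definition 5.1.** A *$K$-kernel* is a matrix $k=QXQ$ with $X=\frac1K\sum_{i\le K}a_iz_i^\top$, where $a_i,z_i\in\mathcal C$ and the $z_i$ are pairwise orthogonal. An *$(R,K)$-filter* is a weight function
$$w(u,v)=\prod_{r}\bigl(1-|k_r(u,v)|\bigr)_+$$
made from at most $R$ such kernels. We write $T_w=Q(A\circ w)Q$, where $\circ$ is the entrywise product.

Orthogonality gives
$$\|k\|_F\le\|X\|_F\le n/\sqrt K.\tag{4}$$
If $W$ is symmetric with nonnegative entries and row sums at most $C_W$, then expanding any matrix $Y$ in singular vectors gives
$$\sum_{u,v}W_{uv}|Y_{uv}|\le C_W\|Y\|_*.\tag{5}$$

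Hats denote the same objects computed from the algorithm's actual input. We use the algorithm of Alon and Naor [AN06]. Given a matrix $T$, it finds in polynomial time sign vectors $a,b$ with $a^\top Tb\ge c_{\rm AN}\max_{x\in\mathcal C}\|Tx\|_1$, where $c_{\rm AN}>0$ is absolute.

**The filter (step 3).** Fix $\zeta>0$ and start with $w\equiv1$. Each round starts with the trivial partition of $[n]$ and does the following for $i=1,\dots,K$.

1. Let $\Pi$ be the operator that averages over the cells of the current partition. Apply [AN06] to $\hat T_w(I-\Pi)$, obtaining $a_i,b_i$.
2. If $a_i^\top\hat T_w(I-\Pi)b_i<c_{\rm AN}\zeta n$, stop and return $(w,\Pi)$.
3. Otherwise set $z_i=\frac12(I-\Pi)b_i$, and refine the partition by the signs of $b_i$.

The $z_i$ are martingale differences, so they are orthogonal. If the round completes, form the kernel $k$ from these vectors, multiply $w$ by $(1-|k|)_+$, and start another round.

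**Lemma 5.2.** On every input, the filter stops within $R$ rounds, where $R$ depends on $\zeta$ and $\Delta_1$ but not on $K$.

**Lemma 5.3.** For every $\zeta>0$ there is $\Delta_1$ such that for every $R$ there is $K$ with the following property. Whp, every $(R,K)$-filter satisfies
$$\|\hat T_w\sigma-\chi g\|_1\le\zeta n,\qquad\text{where }\chi=\gamma\theta\,\sigma^\top Q\sigma/n .$$

Lemma 5.3 is proved in Section 7.

*Proof of Theorem 4.2.* Given $\zeta$, choose $\Delta_1$, $R$ and $K$ in that order. When the filter stops, $\|\hat T_w(I-\Pi)\sigma\|_1\le\zeta n$. By Lemma 4.1, $|\chi|\ge\chi_0:=\gamma|\theta|(1-\omega^2)$. Hence
$$\|\hat T_w(\Pi\sigma/\chi)-g\|_1\le2\zeta n/\chi_0 .$$
The vector $\Pi\sigma/\chi$ is constant on each of at most $2^K$ cells and is bounded by $1/\chi_0$. Output $\hat T_wx$ for every cellwise constant $x$ with values in a grid of mesh $\zeta/\Delta_1$ in $[-1/\chi_0,1/\chi_0]$. Since $\|\hat T_w\|_{\rm op}\le\Delta_1$, the grid costs at most another $\zeta n$. Take $\zeta$ small. ∎

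*Proof of Lemma 5.2.* Let $\delta=c_{\rm AN}\zeta/2$. In a completed round,
$$\sum_{u,v}\hat A_{uv}w(u,v)k(u,v)=\frac1K\sum_ia_i^\top\hat T_wz_i\ge\delta n .$$
By tameness, there is $B=B(\delta,\Delta_1)\ge1$ such that clipping the vectors $\hat Qa_i,\hat Qz_i$ at $B$ changes $k$ by a matrix $k'$ with $\|k'\|_*\le\delta n/(2\Delta_1)$. Entrywise, $|k|\le B^2\min(|k|,1)+|k'|$. So (5) gives
$$\sum_{u,v}\hat A_{uv}w(u,v)\min(|k(u,v)|,1)\ge\frac{\delta n}{2B^2}.$$
The left side is the amount by which this round decreases $\sum\hat A_{uv}w(u,v)$. That sum starts at no more than $\Delta_1n$. ∎

## 6 The negative eigenspace of the Bethe Hessian

This section proves Lemma 4.1 and the following structural result. Let
$$Q^\circ=\bigl(I-gg^\top/\|g\|^2\bigr)Q .$$
By Lemma 4.1, whp $\|g\|\ge(1-\omega^2)\sqrt n$, and then $Q^\circ\mathcal C$ is tame.

**Theorem 6.1 (Apart from $g$, the outliers do not involve the labels).** For every $\xi>0$ there are a constant $B$, a polynomial $q$ and a deterministic set $\mathcal N\subset\mathbb R^n$ of size $e^{o(n)}$ with the following property. Whp, for every $a\in\mathcal C$ there is $h\in\mathcal N$ with
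$$\|Q^\circ a-\mathrm{clip}_B(q(M)h)\|\le\xi\sqrt n .$$

### 6.1 Local estimates

Let $F$ be $\Gamma_0$ or $H_0$, and let $A^{(j)}$ count its nonbacktracking walks of length $j$. For $|\tau|\le|t|$ and $m\ge1$, the recurrence for these matrices gives the standard identity
$$L_F(\tau)R_m=I-E_m,\qquad R_m=\sum_{j=0}^m\tau^jA^{(j)},\qquad E_m=\frac{\tau^{m+1}A^{(m+1)}-\tau^{m+2}(\mathrm{Deg}-I)A^{(m)}}{1-\tau^2}.\tag{6}$$
On a finite forest, $E_m=0$ for large $m$. So $L_F(\tau)$ is invertible for all $|\tau|<1$, and by continuity from $\tau=0$ it is positive definite.

Let $Z_j$ be the number of depth-$j$ nodes in the $F$-component of the root of $\mathbb T$. The tree counts of Lemma 3.2 give, for $j\ge1$,
$$\mathbb EZ_j\le\rho^j+o(1),\qquad\mathbb E(\deg o-1)^2Z_j\le(\rho^2+\rho)\rho^j+o(1).\tag{7}$$
By Lemma 3.3, whp and for all $|\tau|\le|t|$,
$$\|R_m\|_F^2\le Cn,\qquad\|E_m\|_F^2\le C(t^2\rho)^mn,\tag{8}$$
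with $C$ independent of $m$.

**Lemma 6.2.** Let $L=L_F(t)$, $\kappa\in(0,1)$ and $N_F=(L^2+\kappa^2I)^{1/2}$. Then $\operatorname{tr}L^-=o(n)$. Moreover, whp and with $C$ independent of $\kappa$,
$$\|N_F^{-1}\|_F^2\le Cn,\qquad\sum_u|(N_F^{-1})_{uu}-1|\le C\kappa n,\qquad\bigl|\log\det N_F+|F|\log(1-t^2)\bigr|\le C\sqrt\kappa\,n,$$
where $|F|$ is the number of edges.

*Proof.* Deleting the edges at vertices of degree above $\Lambda$ changes $L$ by $O(\sqrt{n/\Lambda})$ in Frobenius norm. It therefore changes $\operatorname{tr}L^-$ by $O(n/\sqrt\Lambda)$, so we may assume bounded degrees. Approximate $x\mapsto x^-$ within $\delta$ by a polynomial $p$ on an interval containing all the relevant spectra. If a large enough ball around $v$ is a tree, then $p(L)_{vv}$ equals the corresponding entry for a finite tree, so it is at most $\delta$. This proves the first claim.

Choose $m$ with $\|E_m\|_F\le\kappa\sqrt n$, and let $S=(L_F(\tau)+i\kappa I)^{-1}$. By (6),
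$$S-R_m=S(E_m-i\kappa R_m).$$
Since $\|S\|_{\rm op}\le1/\kappa$, (8) gives $\|S\|_F\le C\sqrt n$. Using the same identity again,
$$\|S-R_m\|_*\le\|S\|_F\|E_m-i\kappa R_m\|_F\le C\kappa n.\tag{9}$$

Take $\tau=t$. Then $\|N_F^{-1}\|_F=\|S\|_F$. For $x\ge-\kappa$,
$$\bigl|(x^2+\kappa^2)^{-1/2}-(x+i\kappa)^{-1}\bigr|\le\frac{4\kappa}{x^2+\kappa^2},$$
and only $o(n)$ eigenvalues lie below $-\kappa$. So $\|N_F^{-1}-S\|_*\le C\kappa n$. The diagonal of $R_m$ equals $1$ at tree-like vertices, and the other vertices contribute $o(n)$. This proves the diagonal estimate.

For the determinant, let $\dot L$ be the derivative of $L_F(\tau)$ in $\tau$. The derivative of $\log\det N_F$ is $\operatorname{Re}\operatorname{tr}(S\dot L)$. Lemma 3.3 gives $\operatorname{tr}\dot L^4\le Cn$. By Hölder's inequality for Schatten norms and (9),
$$|\operatorname{tr}((S-R_m)\dot L)|\le\|S-R_m\|_*^{1/2}\,\|S-R_m\|_F^{1/2}\,(\operatorname{tr}\dot L^4)^{1/4}\le C\sqrt\kappa\,n .$$
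On a tree-like edge $uv$, the matrix $R_m$ has entries $1$ at $uu$ and $vv$, and $\tau$ at $uv$. Such an edge contributes
$$2\Bigl(\frac{\tau^2}{1-\tau^2}\Bigr)'-2\tau\Bigl(\frac{\tau}{1-\tau^2}\Bigr)'=\frac{2\tau}{1-\tau^2}$$
to $\operatorname{tr}(R_m\dot L)$, and the other edges contribute $o(n)$ in total. Integrate from $\tau=0$, where $0\le\log\det N_F\le\kappa^2n$. ∎

By eigenvalue interlacing, Lemma 6.2 also gives
$$\operatorname{rank}Q\le\operatorname{tr}(L_{\Gamma_0}^-)/\kappa_0=o(n).\tag{10}$$

### 6.2 Proof of Lemma 4.1

Work in $\Gamma_0$. Put $\delta_0=\sigma$ and $\delta_j=(A^{(j)}-\theta_0A^{(j-1)})\sigma$, and define
$$y=\sum_{j=0}^\ell t^j\delta_j=(R_\ell-t\theta_0R_{\ell-1})\sigma .$$
On $\mathbb T$,
$$\delta_j(o)=\sum_{v\text{ at depth }j-1}\Bigl(\sum_{c\text{ child of }v}\sigma_c-\theta_0\sigma_v\Bigr).$$
Given the first $j-1$ levels, these terms are independent and centered. The variance of each is the conditional expected number of children of $v$. So the $\delta_j(o)$ are orthogonal, and $\mathbb E\delta_j(o)^2=\mathbb EZ_j$. For $j\ge2$, also $\mathbb E(\deg o-1)^2\delta_j(o)^2=\mathbb E(\deg o-1)^2Z_j$.

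Let $\beta=t\theta_0-1>0$ and $C_1=(1-t^2\rho)^{-1}$. By (6),
$$L_{\Gamma_0}y+\beta\sigma=-\frac{t^{\ell+1}\delta_{\ell+1}-t^{\ell+2}(\mathrm{Deg}-I)\delta_\ell}{1-t^2}.$$
Fix $\xi>0$. Choose $\ell$ large, and then $\Delta$ so large that the vertices near non-good vertices contribute little, which Lemma 3.2 permits. By (7) and Lemma 3.3, whp
$$\|y\|^2\le(C_1+o(1))n,\qquad\langle y,\sigma\rangle=n+o(n),\qquad\|My+\beta\sigma\|\le\xi\sqrt n .$$
In particular, $y^\top My\le(-\beta+\xi\sqrt{C_1}+o(1))n$.

Let $P_-$ be the spectral projector of $M$ onto $(-\infty,-2\kappa_0]$. Then
$$y^\top My\ge\langle y,P_-My\rangle-2\kappa_0\|y\|^2\ge-\|y\|\bigl(\beta\|P_-\sigma\|+\xi\sqrt n\bigr)-2\kappa_0\|y\|^2 .$$
Combining the two bounds gives
$$\beta\sqrt{C_1}\,\|P_-\sigma\|/\sqrt n\ge\beta-2\xi\sqrt{C_1}-2\kappa_0C_1-o(1).$$
Since $1/C_1>1-\omega^2$ and $Q\succeq P_-$, small $\xi$ and $\kappa_0$ give the lemma. ∎

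### 6.3 Random edges create no other negative directions

**Proposition 6.3.** Uniformly over $y\in\mathcal C$,
$$y^\top L_{\Gamma_0}y\ \ge\ -2\,y^\top L_{H_0}^-y-\frac{td_0}{n}\bigl(\langle\mathbf1,y\rangle^2+\lambda\langle\sigma,y\rangle^2\bigr)-o(n).$$

*Proof.* Let $p_{uv}=\frac{d_0}n(1+\lambda\sigma_u\sigma_v)$, and let
$$\psi(x,x')=(1-t^2)^{-1/2}\exp\Bigl(-\frac{t^2x^2+t^2x'^2-2txx'}{2(1-t^2)}\Bigr).$$
This is the density of two standard normals of correlation $t$ relative to two independent ones. Hence, for independent unit-variance normals $X,X'$ with means $m,m'$,
$$\mathbb E\,\psi(X,X')=e^{tmm'}.\tag{11}$$
Fix $\nu,\kappa\in(0,1)$ and $\Lambda>1$, and let $\bar\psi=\min(\psi,\Lambda)$. Define
$$\mathcal Z=\int_{\mathbb R^n}(2\pi)^{-n/2}e^{-x^\top N_{H_0}x/2}\prod_{uv\in G_0}\bar\psi(x_u,x_v)\;\exp\Bigl(-\sum_{u<v}p_{uv}\bigl(\bar\psi(x_u,x_v)-1\bigr)\Bigr)dx .$$

*Upper bound.* Given $\sigma$, the edges of $G_0$ are independent, and $1+p(\bar\psi-1)\le e^{p(\bar\psi-1)}$. So $\mathbb E[\mathcal Z\mid\sigma]\le(\det N_{H_0})^{-1/2}$. By Markov's inequality, whp
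$$\log\mathcal Z\le-\tfrac12\log\det N_{H_0}+\log n.\tag{12}$$
This event does not involve $y$.

*Lower bound.* Let $\Sigma=N_{\Gamma_0}^{-1}$ and $X\sim\mathcal N(\nu y,\Sigma)$. Expectations are now over $X$ alone. We use the identity
$$-\tfrac12x^\top L_{H_0}x+\sum_{uv\in G_0}\log\psi(x_u,x_v)=-\tfrac12x^\top L_{\Gamma_0}x-\tfrac{|G_0|}2\log(1-t^2).$$
Jensen's inequality with respect to the law of $X$ gives
$$\log\mathcal Z\ge\tfrac n2-\tfrac12\log\det N_{\Gamma_0}-\tfrac{|G_0|}2\log(1-t^2)-\tfrac12\mathbb EX^\top L_{\Gamma_0}X-\tfrac12U_1-U_2-U_3,\tag{13}$$
where
$$U_1=\mathbb EX^\top(N_{H_0}-L_{H_0})X,\qquad U_2=\sum_{uv\in G_0}\mathbb E\log\frac{\psi}{\bar\psi}(X_u,X_v),\qquad U_3=\sum_{u<v}p_{uv}\bigl(\mathbb E\bar\psi(X_u,X_v)-1\bigr).$$
We bound these terms with Lemma 6.2. The constants $C$ below do not depend on $\nu,\kappa,\Lambda$ or $y$.

Since $L_{\Gamma_0}\preceq N_{\Gamma_0}$,
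$$\mathbb EX^\top L_{\Gamma_0}X\le\nu^2y^\top L_{\Gamma_0}y+n .$$

Next, $N_{H_0}-L_{H_0}\preceq\kappa I+2L_{H_0}^-$. Also $\operatorname{tr}\Sigma\le Cn$ and $\operatorname{tr}(L_{H_0}^-\Sigma)\le\operatorname{tr}(L_{H_0}^-)/\kappa=o(n)$. Thus
$$U_1\le2\nu^2y^\top L_{H_0}^-y+C\kappa n+o(n).$$

For $U_2$, use $(z-\log\Lambda)_+\le z_+^{3/2}/\sqrt{\log\Lambda}$ and $\log\psi(x,x')\le C(1+x^2+x'^2)$. By Hölder's inequality, $\sum_u\deg^4u\le Cn$ and $\sum_u\Sigma_{uu}^2\le Cn$,
$$U_2\le\frac C{\sqrt{\log\Lambda}}\sum_u\deg(u)(1+\Sigma_{uu})^{3/2}\le\frac{Cn}{\sqrt{\log\Lambda}}.$$

For $U_3$, replacing the covariance of $(X_u,X_v)$ by the identity moves its law by at most $C(|\Sigma_{uu}-1|+|\Sigma_{vv}-1|+|\Sigma_{uv}|)$ in total variation. We have $p_{uv}\le2d/n$ and $\sum_{u,v}|\Sigma_{uv}|\le n\|\Sigma\|_F=O(n^{3/2})$. So (11) gives
$$U_3\le\sum_{u<v}p_{uv}\bigl(e^{t\nu^2y_uy_v}-1\bigr)+C\Lambda\kappa n+o(n)\le\frac{t\nu^2d_0}{2n}\bigl(\langle\mathbf1,y\rangle^2+\lambda\langle\sigma,y\rangle^2\bigr)+C(\nu^4+\Lambda\kappa)n+o(n).$$

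Finally, $|\Gamma_0|=|G_0|+|H_0|$. So the determinants in (12) and (13) cancel the term $\frac{|G_0|}2\log(1-t^2)$, up to $C\sqrt\kappa\,n$. Comparing (12) with (13) and dividing by $\nu^2/2$ yields the claimed inequality with error at most
$$Cn\Bigl(\nu^2+\frac{\sqrt\kappa+\Lambda\kappa+(\log\Lambda)^{-1/2}}{\nu^2}\Bigr)+o(n).$$
Choose $\nu$ small, then $\Lambda$ large, then $\kappa$ small. ∎

### 6.4 Proof of Theorem 6.1

Let $\kappa_n=(\operatorname{tr}L_{H_0}^-/n)^{1/2}+1/n$, which tends to zero. Let $V$ be spanned by $\mathbf 1$ and the eigenvectors of $L_{H_0}$ with eigenvalue below $-\kappa_n$. This space is deterministic and has dimension $o(n)$. Let $P$ be the projector onto $V+\mathbb R\sigma$. Constants may now depend on $\Delta$ and $\kappa_0$.

*Every outlier has a large projection under $P$.* If $y$ is supported on good vertices, then $\|L_{H_0}y\|\le C\|y\|$. Hence $y^\top L_{H_0}^-y\le\kappa_n\|y\|^2+C\|y\|\|Py\|$. If the entries of $y$ are also bounded by a constant, Proposition 6.3 gives
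$$y^\top My\ge-C\|y\|\|Py\|-o(n).$$
This applies to $y=q(M)b$ for every $b\in\mathcal C$ and every fixed polynomial with $q(0)=0$. By approximation, it applies to $y=Qb$. For that vector, $y^\top My\le-\kappa_0\|y\|^2$. So, uniformly in $b\in\mathcal C$,
$$\|Qb\|\le C'\|PQb\|+o(\sqrt n).$$

*Duality.* For $a\in\mathcal C$, the minimax theorem gives
$$\min_{h=Ph,\ \|h\|\le C'\sqrt n}\|Qa-Qh\|_1=\max_{b\in\mathcal C}\bigl(\langle a,Qb\rangle-C'\sqrt n\,\|PQb\|\bigr)=o(n).$$
The projection of $\sigma$ onto $V$ has expected squared norm $\dim V=o(n)$. So a minimizer has the form $h_0+c\sigma$, with $h_0\in V$, $\|h_0\|\le2C'\sqrt n$ and $|c|\le2C'$. Thus
$$\|Qa-Qh_0-cg\|_1=o(n).\tag{14}$$

*Identifying $c$.* We claim that $\langle Qh_0,g\rangle=\langle h_0,Q^2\sigma\rangle=o(n)$, uniformly over this ball in $V$. Replace $Q^2$ by a polynomial in $M$. Replace $h_0$ by a point of a deterministic net of size $e^{o(n)}$, and then clip that point at a large constant. Each step costs an arbitrarily small multiple of $n$. What remains is a bounded local sum that is odd in the labels, so Lemma 3.3 proves the claim.

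The vector in (14) has Euclidean norm $O(\sqrt n)$, and $g$ is tame. So its inner product with $g$ is $o(n)$. It follows that $c=\langle Qa,g\rangle/\|g\|^2+o(1)$, and therefore
$$\|Q^\circ a-Qh_0\|_1=o(n).$$

*Conclusion.* By tameness, choose $B$ with $\|Q^\circ a-\mathrm{clip}_BQ^\circ a\|\le\xi\sqrt n/3$ for all $a\in\mathcal C$. Then
$$\|\mathrm{clip}_BQ^\circ a-\mathrm{clip}_BQh_0\|^2\le2B\|Q^\circ a-Qh_0\|_1=o(n).$$
Finally, replace $h_0$ by a point of a fine net $\mathcal N$ of the ball, and replace $Q$ by $q(M)$. ∎

## 7 The filter preserves the signal

We prove Lemma 5.3. For a matrix $W$ as in (5) and a filter $w$ made from kernels $k_1,\dots,k_R$, write
$$\Psi_W(w;y,y')=\sum_{u,v}W_{uv}\,w(u,v)\,y_u\,y'_v .$$

**Lemma 7.1.** Let $y,y'$ belong to a fixed tame family and have norm at most $\sqrt n$. For every $\delta>0$ there is $\delta'>0$, depending only on $\delta$, $C_W$, $R$ and the family, with the following property. Moving each $k_r$ by $\delta'n$ in trace norm, and moving $y,y'$ by $\delta'\sqrt n$, changes $\Psi_W$ by at most $\delta n$.

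*Proof.* Let $w'$ be the new filter. Then $|w-w'|\le\sum_r|k_r-k_r'|$, so (5) gives $\sum W_{uv}|w-w'|\le C_WR\delta'n$. Clip $y$ and $y'$ at a level $B$ that moves them by at most $\xi\sqrt n$. This shows that changing the filter costs at most $C_W(B^2R\delta'+2\xi)n$. Changing the vectors then costs at most $3C_W\delta'n$. Choose $\xi$ and then $\delta'$. ∎

*Proof of Lemma 5.3.* We bound $a^\top\hat T_w\sigma-\chi\langle a,g\rangle$ uniformly over $a\in\mathcal C$ and over filters. Put $y=Qa$.

**Removing the edits.** The matrices $\hat M$ and $M$ have bounded row sums and differ in $o(n)$ rows. So for a fixed polynomial $q$ and $x\in\mathcal C$, the vector $q(\hat M)x-q(M)x$ is bounded and has $o(n)$ nonzero entries. Hence $\|\hat Qx-Qx\|=o(\sqrt n)$, uniformly in $x\in\mathcal C$.

Likewise, $\hat A$ and $A$ have bounded degrees and differ in $o(n)$ entries. By tameness and Lemma 7.1,
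$$a^\top\hat T_w\sigma=\Psi_A(w;y,g)+o(n),$$
where on the right the filter is built with $Q$ from the same vectors $a_i,z_i$. Split $A=A_G+A_H$ according to the origin of the edges.

**Edges of $G$.** Condition on $\sigma$ and $G_0$. The form $\Psi_{A_G}(w;y,g)$ depends on $2RK+1$ variable vectors from $Q\mathcal C$. By (10), this set has a $\xi\sqrt n$-net of size $e^{o(n)}$ for each fixed $\xi$.

Fix net points, and clip $y$ and $g$. Changing one pair of $G_1$ now changes the form by $O(1)$. By Freedman's inequality, it is within $\delta n$ of its mean except with probability $e^{-\Omega(n)}$. That mean is $\Psi_{\bar W}+o(n)$, where
$$\bar W_{uv}=\frac{\gamma d}n\,\alpha_u\alpha_v(1+\lambda\sigma_u\sigma_v),\qquad\alpha_u=\Pr\bigl[\deg_{H_1}u+\mathrm{Poi}(\gamma d)<\Delta_1\bigr].$$
A union bound and Lemma 7.1 give $\Psi_{A_G}=\Psi_{\bar W}+o(n)$, uniformly.

By (4), replacing $w$ by $1$ in $\Psi_{\bar W}$ costs at most $2\gamma d\|1-w\|_F\le2\gamma dRn/\sqrt K$. By Markov's inequality, $\|\mathbf1-\alpha\|^2\le(\rho+o(1))n/\Delta_1$. So replacing $\alpha$ by $\mathbf1$ costs at most $5\gamma d\sqrt{\rho/\Delta_1}\,n$. What is left is
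$$\frac{\gamma d}n\langle\mathbf1,y\rangle\langle\mathbf1,g\rangle+\frac{\gamma\theta}n\langle\sigma,y\rangle\langle\sigma,g\rangle=\chi\langle a,g\rangle+o(n).$$
Here $\langle\mathbf1,g\rangle=o(n)$, by polynomial approximation, Lemma 3.3 and oddness in the labels. Choose $\Delta_1$ in terms of $\zeta$, and then $K$ in terms of $R$, so that the two costs total at most $\zeta n/3$.

**Edges of $H$.** For each kernel $k=QXQ$, put $k^\circ=Q^\circ X(Q^\circ)^\top$. The matrix $Q-Q^\circ$ has rank one and norm at most one. By (4),
$$\|k-k^\circ\|_*\le2\|X\|_{\rm op}\le2n/\sqrt K .$$
Let $w^\circ$ be the filter made from the kernels $k_r^\circ$. By Lemma 7.1, for large $K$, replacing $w$ by $w^\circ$ changes $\Psi_{A_H}$ by at most $\zeta n/3$. Fix such a $K$.

Write $y=Q^\circ a+cg$, where $|c|\le(1-\omega^2)^{-1}$. It remains to show that
$$\Psi_{A_H}(w^\circ;Q^\circ a,g)=o(n)\qquad\text{and}\qquad\Psi_{A_H}(w^\circ;g,g)=o(n).$$
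Use Theorem 6.1 to replace every vector of the form $Q^\circ x$ by $\mathrm{clip}_B(q(M)h)$ with $h\in\mathcal N$. Replace $g$ by $q(M)\sigma$. By Lemma 7.1, this costs an arbitrarily small multiple of $n$. The results are bounded local sums, indexed by $u$, from a deterministic family of size $e^{o(n)}$.

In $\mathbb T$, consider the term for an $H_1$-edge from the root $u$ to a child $v$. Negating all labels in the subtree of $v$ preserves the law of $\mathbb T$, and it negates $(q(M)\sigma)_v$. It leaves every other factor unchanged:

- The filter, the matrix $A_H$ and the vectors $q(M)h$ do not involve labels.
- The entry $(q(M)\sigma)_u$ depends only on the $\Gamma_0$-component of $u$, which does not enter that subtree.

So each term has mean zero, and Lemma 3.3 shows that all these sums are $o(n)$.

Altogether, whp $|a^\top\hat T_w\sigma-\chi\langle a,g\rangle|\le\zeta n$ for all $a\in\mathcal C$ and all $(R,K)$-filters. ∎
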